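# Comparison of clustering risks under arbitrary dependence of class numbers

Claude

*Autonomous unpublished manuscript*

The paper deals with exact clustering of $n$ observations whose class numbers have an arbitrary joint distribution. Two systems of class densities are compared, for all such distributions at once, through a single observation. Let the first system be regular: its densities are distinct and have finite Rényi divergences of some order above one. Let one observation from the second system carry at least $1+\eta$ times as much information, for every prior on the classes. Then the optimal risk of the second system is at most a constant times that of the first. The constant depends neither on $n$ nor on the dependence. The conclusion fails if the second system carries less information for even one prior.

A criterion of the same kind shows when the risk controls an expurgated sum of pairwise errors. For Gaussian classes with a common covariance matrix, this sum determines the risk up to a factor 10 and an optimal factor $\sqrt2$ in the Mahalanobis distances. For regular densities, a sufficiently small share of outliers is, up to any prescribed loss, no worse than a given share of missing observations. Finally, let the dependence be known and symmetric in the class names, with class proportions bounded away from zero. Then one rule that does not know the regular densities is asymptotically as good as the optimal rule that knows them but misses an arbitrarily small fixed share of the sample.

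**Keywords:** clustering, dependence of class numbers, risk, comparison of experiments, robustness.

## 1. Introduction. Mathematical model of dependence

Let $S=\{1,\dots,L\}$, $L\ge2$, be the set of class numbers. A *system* $W=(W_1,\dots,W_L)$ consists of $L$ probability densities with respect to a $\sigma$-finite measure on a standard Borel space.

MODEL 1.1 *The classification vector $D=(d_1,\dots,d_n)$ has an arbitrary distribution $P$ on $S^n$. Given $D$, the sample $X=(x_1,\dots,x_n)$ has the density $W_D(X)=\prod_t W_{d_t}(x_t)$.*

The risk of a decision rule (DR) $\hat D$, possibly randomized, is the probability that $\hat D\ne D$. The optimal DR (ODR) maximizes $P(D)W_D(X)$, and we denote its risk by $r(P,W)$. We write $\|D-D'\|$ for the number of differing coordinates.

This is the general model $M_1$ of Kharin and Zhuk (1995). They found the ODR, approximated its risk for Gaussian classes through pairwise comparisons, and proposed a plug-in rule for unknown parameters. With fixed overlapping densities, exact clustering of a large sample needs strong dependence, such as long runs, replicated observations or the words of a code. The difficulty is that $P$ has $L^n-1$ free parameters. We show that several questions about all $P$ reduce to questions about one observation.

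Let $K(f\|g)$ be the Kullback–Leibler divergence and let $K_{1+s}(f\|g)=s^{-1}\ln\int f^{1+s}g^{-s}$. For a distribution $p$ on $S$ put

$$W_p=\sum_ip_iW_i,\qquad I(p,W)=\sum_ip_iK(W_i\|W_p),\qquad u(p)=1-\max_ip_i .$$

We call $W$ *regular* if its densities are pairwise distinct and $K_{1+s}(W_i\|W_j)<\infty$ for some $s>0$ and all $i,j$. Such densities have a common support. Any distinct nonsingular Gaussian densities form a regular system.

Let $W^\delta$, $0<\delta<1$, be the system in which each observation is independently replaced by a blank with probability $\delta$. It is regular if $W$ is, and $I(p,W^\delta)=(1-\delta)I(p,W)$.

The main result is Theorem 3.1. If $W$ is regular, $\eta>0$, and a system $V$ satisfies

$$I(p,V)\ge(1+\eta)I(p,W)\quad\text{for all }p,\tag{1}$$

then

$$r(P,V)\le C(W,\eta)\,r(P,W)\quad\text{for all }n\text{ and all }P.\tag{2}$$

Inequality (1) with $\eta=0$ is necessary for (2). We do not know whether it is sufficient. Sections 4–6 apply the method to the evaluation of the risk, to outliers and to unknown densities. The results concern attainable risk, and no computational efficiency is claimed.

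Inequality (1) with $\eta=0$ is the "more capable" order of Körner and Marton (1977). It is weaker than the order of Blackwell (1953), and it is known to pass to product channels. The closest earlier bound on the risk is due to Şaşoğlu (2011); see also Sutter and Renes (2013). For a more capable channel it bounds the error probability of a code by a quantity of order $nr+r\ln(1/r)$, where $r$ is the error probability on the other channel. It says nothing unless $r$ is below about $1/n$.

For linear codes on symmetric channels, with growing minimum distance or additional symmetry, more can be obtained from sharp thresholds (Tillich and Zémor 2000; Kougang-Yombi and Hązła 2024; Pernice et al. 2024; Pfister and Reeves 2025). Inequality (2) has no factor $n$ and needs no linearity, symmetry, minimum distance or uniformity of $P$.

The proof combines two known devices. One is the telescoping identity used for the comparison of channels (Csiszár and Körner 2011). The other is conditioning on a correct decision, as in the strong converses of Tyagi and Watanabe (2020). What removes the factor $n$ is that all remainders are made proportional to the uncertainty $u(p)$ of the current class number. Work related to the applications is discussed in the corresponding sections.

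## 2. Inequalities for one observation

For $m\in[0,\infty)^L$ put $M(m,W)=\int\max_im_iW_i$. Let $m_{(2)}$ be the second largest coordinate of $m$.

LEMMA 2.1 *Let $W$ be regular and $\omega>0$.*

*(a) There is $c=c(W)>0$ such that $I(p,W)\ge c\,u(p)$ for all $p$.*

*(b) There is $s\in(0,1]$ such that, for all $p$,*

$$\sum_ip_iK_{1+s}(W_i\|W_p)\le I(p,W)+\omega u(p).$$

*(c) There is $\zeta>0$ such that every system $V$ with $\max_i\|V_i-W_i\|_1\le\zeta$ satisfies, for all $p$ and $m$,*

$$I(p,V)\ge I(p,W)-\omega u(p),\qquad M(m,V)\ge M(m,W)-\omega m_{(2)} .$$

**Proof.** In (a) and (b), number the classes so that $p_1\ge p_2\ge\dots$, and write $u=u(p)$.

(a) We have $p_2\ge u/(L-1)$. Pinsker's inequality gives

$$I(p,W)\ge\tfrac12p_2\big(\|W_1-W_p\|_1^2+\|W_2-W_p\|_1^2\big)\ge\tfrac14p_2\|W_1-W_2\|_1^2 .$$

(b) Since $\min_jW_j\le W_p\le\max_jW_j$, dominated convergence shows that $K(W_i\|W_p)$ and, for small $s$, $K_{1+s}(W_i\|W_p)$ are continuous in $p$. The second function decreases to the first as $s\downarrow0$. By Dini's theorem their difference is at most any prescribed $\omega'>0$, for all $i$ and $p$, once $s$ is small.

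For the first class we need a further bound. Write $W_p=(1-u)W_1+uW'$ and $\Sigma W=\sum_jW_j$, so that $W'\le\Sigma W$ and $1-u\ge1/L$. Then

$$K_{1+s}(W_1\|W_p)\le K_2(W_1\|W_p)\le\int\frac{u^2(W_1-W')^2}{W_p}\le u\Big(Lu+\int\min\Big\{\Sigma W,\frac{Lu(\Sigma W)^2}{W_1}\Big\}\Big).$$

The bracket tends to zero with $u$ by dominated convergence. Choose $u_0\le1$ so that it is at most $\omega/2$ for $u\le u_0$, and take $\omega'=\omega u_0/2$. The first class then contributes at most $\omega u/2$ to the difference in (b). The other classes together contribute at most $\omega'u\le\omega u/2$.

(c) Suppose the first inequality fails along sequences $V^k\to W$ in $L^1$ and $p^k\to p$. Lower semicontinuity of the divergence gives

$$\liminf_kK(V^k_i\|V^k_{p^k})\ge K(W_i\|W_p).$$

If $u(p)>0$, this contradicts the continuity of $I(\cdot,W)$. If $u(p)=0$, say $p_1=1$, then

$$I(p^k,V^k)\ge\sum_{i>1}p^k_i\big(K(W_i\|W_1)-o(1)\big),\qquad I(p^k,W)\le\sum_{i>1}p_i^kK(W_i\|W_1).$$

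This is again a contradiction, because $\sum_{i>1}p_i^k=u(p^k)$ for large $k$.

For the second inequality, let $m_1$ be the largest coordinate. Choose $T$ with $\sum_i\int(W_i-TW_j)^+\le\omega$ for every $j$. If $m_1\ge Tm_{(2)}$, then $M(m,W)\le m_1+\omega m_{(2)}$, while $M(m,V)\ge m_1$. Otherwise $|M(m,V)-M(m,W)|\le LT\zeta m_{(2)}$, and it suffices to take $\zeta\le\omega/(LT)$. ■

## 3. Comparison of risks under general dependence model

Let $X$ and $Y$ be two samples of size $n$ that are conditionally independent given $D$. Each may have dependent coordinates given $D$. Put

$$Z_t=(y_1,\dots,y_{t-1},x_{t+1},\dots,x_n),$$

and let $p_t$ be the conditional distribution of $d_t$ given $Z_t$. We use $H(\cdot\mid\cdot)$ and $I(\cdot\,;\cdot\mid\cdot)$ for conditional entropy and conditional mutual information. Replacing the coordinates of $X$ by those of $Y$ one at a time gives

$$H(D\mid Y)-H(D\mid X)=\sum_{t=1}^n\big(I(D;x_t\mid Z_t)-I(D;y_t\mid Z_t)\big).\tag{3}$$

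By conditional independence, the law of $x_t$ given $(D,Z_t)$ is its law given $(D,x_{t+1},\dots,x_n)$. Likewise, the law of $y_t$ given $(D,Z_t)$ is its law given $(D,y_1,\dots,y_{t-1})$.

Consider sets of samples $A_D$, $D\in S^n$, such that no sample belongs to more than $\Lambda$ of them. For the decision regions of a deterministic DR, $\Lambda=1$. Put $\ell(D)=-\ln W_D(A_D)$.

LEMMA 3.1 *Let $W$ be regular and $\omega>0$. There is $C_0=C_0(W,\omega)\ge1$ with the following property. Let $(D,Y)$ have any joint distribution under which $\ell(D)<\infty$. Given $D$, draw $X$ independently of $Y$ from $W_D$ conditioned on $A_D$. Then*

$$H(D\mid Y)\le\ln\Lambda+C_0\,\mathrm E\ell(D)+\sum_{t=1}^n\Big(\mathrm E\big[I(p_t,W)+\omega u(p_t)\big]-I(D;y_t\mid Z_t)\Big).\tag{4}$$

**Proof.** Since $X\in A_D$, we have $H(D\mid X)\le\ln\Lambda$. Let $f_t$ be the density of $x_t$ given $(D,Z_t)$. The divergence of the conditioned law from $W_D$ equals $\ell(D)$. The chain rule, applied backwards in $t$, therefore gives

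$$\sum_t\mathrm EK(f_t\|W_{d_t})=\mathrm E\ell(D).\tag{5}$$

Mutual information is at most the mean divergence from any reference law, so $I(D;x_t\mid Z_t)\le\mathrm EK(f_t\|W_{p_t})$.

Take $s$ from Lemma 2.1(b). The variational inequality $\int f\varphi\le K(f\|W_i)+\ln\int W_ie^{\varphi}$, with $\varphi=s\ln(W_i/W_p)$, yields

$$K(f\|W_p)=K(f\|W_i)+\int f\ln\frac{W_i}{W_p}\le\Big(1+\frac1s\Big)K(f\|W_i)+K_{1+s}(W_i\|W_p).$$

Put $f=f_t$, $i=d_t$, $p=p_t$ and average. Lemma 2.1(b) gives

$$I(D;x_t\mid Z_t)\le\Big(1+\frac1s\Big)\mathrm EK(f_t\|W_{d_t})+\mathrm E\big[I(p_t,W)+\omega u(p_t)\big].$$

Now (3) and (5) give (4) with $C_0=1+1/s$. ■

THEOREM 3.1 *Let $W$ be regular, and let $V$ be any system with the same classes.*

*(a) If (1) holds with $\eta>0$, then (2) holds.*

*(b) If $I(p,V)<I(p,W)$ for some $p$, then there are distributions $P_n$, for an infinite sequence of $n$, with $r(P_n,W)\to0$ and $r(P_n,V)\to1$.*

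**Proof.** (a) Take $\omega=\eta c$ in Lemma 3.1, and let $Y$ be a sample from the system $V$. Then $I(D;y_t\mid Z_t)=\mathrm EI(p_t,V)$. By (1) and Lemma 2.1(a), every term of the sum in (4) is nonpositive. Hence, for every distribution of $D$,

$$H(D\mid Y)\le\ln\Lambda+C_0\,\mathrm E\ell(D).\tag{6}$$

Let $A_D$ be the decision regions of the ODR for $(P,W)$, and put $\varepsilon_D=1-W_D(A_D)$. Then $r(P,W)=\sum_DP(D)\varepsilon_D$. On the set $\mathcal A=\{D:\varepsilon_D\le1/2\}$ we have $\ell(D)\le2\varepsilon_D$.

Apply (6) to $P$ conditioned on $\mathcal A$. The optimal risk never exceeds $H(D\mid Y)$, because $1-\max_i\pi_i\le H(\pi)$ for every distribution $\pi$. Therefore

$$r(P,V)\le P(\mathcal A^c)+2C_0\sum_{D\in\mathcal A}P(D)\varepsilon_D\le2C_0\,r(P,W).$$

(b) By continuity we may take $p$ rational. Choose $I(p,V)<\rho'<\rho<I(p,W)$. We use the coding theorem for fixed composition (Csiszár and Körner 2011), after quantizing the observations if necessary. For large admissible $n$ it gives $\lceil e^{n\rho}\rceil$ distinct vectors, all with class frequencies $p$, whose uniform distribution $P_n$ satisfies $r(P_n,W)\to0$.

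Let $Q$ be the law of $n$ independent observations with density $V_p$. The decision regions $A'_D$ of any DR satisfy

$$V_D(A'_D)\le V_D\{\ln(V_D/Q)>n\rho'\}+e^{n\rho'}Q(A'_D).\tag{7}$$

The first term is the same for all the chosen $D$, and it tends to zero by the law of large numbers. The mean of the second term under $P_n$ is at most $e^{n(\rho'-\rho)}$. ■

Applying the theorem to $W^\delta$ gives an exact characterization.

COROLLARY 3.1 *Let $W$ be regular. Then $I(p,V)\ge I(p,W)$ for all $p$ if and only if for every $\delta\in(0,1)$ there is $C$ such that $r(P,V)\le C\,r(P,W^\delta)$ for all $n$ and $P$.*

As an example, let $W$ be a binary symmetric channel with crossover probability in $(0,1/2)$. Let $V$ be a discrete binary-input symmetric channel of larger capacity. Among such channels of a given capacity the binary symmetric one is the least capable (Geng et al. 2013). Applying this to a suitable $V^\delta$ gives (1). Thus the error probability of every binary code on $V$ is at most a constant times its error probability on $W$.

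The method also controls the number of errors when the DR for $W$ succeeds only rarely, or produces only a list.

COROLLARY 3.2 *Let $W$ be regular and let (1) hold with $\eta>0$. Suppose that $W_D(A_D)\ge\gamma$ whenever $P(D)>0$. Then some DR for the system $V$ satisfies*

$$\mathrm E\|\hat D-D\|\le C(W,\eta)\ln(\Lambda/\gamma).$$

**Proof.** Define $\delta$ by $(1-\delta)(1+\eta)=1+\eta/2$. Let $Y$ be a sample from $V$, and let $T$ contain each index independently with probability $\delta$. Let $\pi_t$ be the distribution of $d_t$ given all $y_j$, $j\ne t$. Inequality (6) applies to $V^\delta$. Together with the chain rule and the concavity of $I(\cdot,V)$ it gives

$$\ln\Lambda+C_0\ln\frac1\gamma\ge H(D\mid Y_{T^c},T)\ge I(D;Y_T\mid Y_{T^c},T)\ge\delta\sum_t\mathrm EI(\pi_t,V)\ge\delta c\sum_t\mathrm Eu(\pi_t).$$

The last sum is the mean number of errors of the DR $\hat d_t=\arg\max_i\pi_t(i)$. ■

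By Markov's inequality, the probability of more than $k$ errors is at most $C\ln(\Lambda/\gamma)/k$. This is the risk with a tolerance level considered by Kharin and Zhuk (1995). If the vectors in the support of $P$ are at mutual distance at least $k$, then $r(P,V)\le2C\ln(\Lambda/\gamma)/k$.

## 4. Evaluation of the risk by pairwise errors

Put $B_{ij}=\int\sqrt{V_iV_j}$ and $B(D,D')=\prod_tB_{d_td'_t}$. Define the expurgated union bound

$$U(P,V)=\min_{\mathcal A\subseteq S^n}\Big(P(\mathcal A^c)+\sum_{D,D'\in\mathcal A,\ D\ne D'}\sqrt{P(D)P(D')}\,B(D,D')\Big).\tag{8}$$

The DR that maximizes $P(D)V_D$ over $\mathcal A$ shows that $r(P,V)\le U(P,V)$. We now bound $U$ from above by a risk. The relevant quantity for one observation is the cutoff rate for fixed composition,

$$R(p,V)=\min\big(I(d;d')-\mathrm E\ln B_{dd'}\big),$$

where the minimum is over pairs $(d,d')$ with both marginals equal to $p$.

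THEOREM 4.1 *Let $W$ be regular.*

*(a) If $\eta>0$ and $R(p,V)\ge(1+\eta)I(p,W)$ for all $p$, then $U(P,V)\le C(W,\eta)\,r(P,W)$ for all $n$ and $P$.*

*(b) If $R(p,V)<I(p,W)$ for some $p$, then there are $P_n$, for an infinite sequence of $n$, with $r(P_n,W)\to0$ and $U(P_n,V)\ge1/2$.*

**Proof.** (a) We first prove an inequality for one observation. Let $(D,y)$ be arbitrary, let a coordinate $d$ of $D$ have the law $p$, and let $g_D$ be the density of $y$ given $D$. Then

$$I(D;y)+\mathrm EK(g_D\|V_d)\ge R(p,V).\tag{9}$$

To see this, let $D'$ be a conditionally independent copy of $D$ given $y$, and let $h$ be the law of $y$ given $(D,D')$. By Jensen's inequality, $K(h\|V_i)+K(h\|V_j)\ge-2\ln B_{ij}$. By symmetry,

$$-\mathrm E\ln B_{dd'}\le\mathrm EK(h\|V_d)=I(y;D'\mid D)+\mathrm EK(g_D\|V_d).$$

Also $I(y;D'\mid D)=I(y;D)-I(D;D')\le I(y;D)-I(d;d')$. This proves (9).

Now let $Y$ have arbitrary densities $f_D$ given $D$. Take $\omega=\eta c$ and $\Lambda=1$ in (4), and apply (9) conditionally on $Z_t$. The chain rule for the divergence gives

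$$H(D\mid Y)-\mathrm EK(f_D\|V_D)\le C_0\,\mathrm E\ell(D).\tag{10}$$

Take $A_D$, $\varepsilon_D$ and $\mathcal A$ as in the proof of Theorem 3.1(a). Let $B$ be the matrix $B(D,D')$ restricted to $\mathcal A$. Let $\lambda$ be the maximum of $w^TBw\big/\sum_De^{C_0\ell(D)}w_D^2$. It is attained at a nonnegative vector $w$, which satisfies $(Bw)_D=\lambda e^{C_0\ell(D)}w_D$.

Put $g=\sum_Dw_D\sqrt{V_D}$, and give $(D,Y)$ the joint density proportional to $w_D\sqrt{V_D(Y)}\,g(Y)$. The posterior probability of $D$ is $w_D\sqrt{V_D}/g$, and $f_D=\sqrt{V_D}\,g/(Bw)_D$. Hence the left side of (10) equals

$$\mathrm E\ln\frac{(Bw)_D}{w_D}=\ln\lambda+C_0\,\mathrm E\ell(D).$$

So $\lambda\le1$. Using the vector $\sqrt{P(D)}$ and subtracting the diagonal terms, we obtain

$$U(P,V)\le P(\mathcal A^c)+\sum_{D\in\mathcal A}P(D)\big((1-\varepsilon_D)^{-C_0}-1\big)\le2^{C_0+1}r(P,W).$$

(b) A coupling can be adjusted to nearby marginals, or made rational, by slightly reducing its entries and placing the remaining mass on the diagonal. We may therefore take $p$ rational. Choose $R(p,V)<\rho<I(p,W)$, and take $P_n$ as in the proof of Theorem 3.1(b).

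Let $\mathcal T$ be the set of all vectors with frequencies $p$, and let $\beta$ be the mean of $B(D,D')$ over $\mathcal T\times\mathcal T$. Counting the pairs of a nearly optimal joint type gives $\beta\ge e^{-nR(p,V)-o(n)}$.

The matrix $B$ on $\mathcal T$ is positive semidefinite and has constant row sums. Hence $\sum_{D,D'\in\mathcal A}B(D,D')\ge\beta|\mathcal A|^2$ for every $\mathcal A\subseteq\mathcal T$. If $P_n(\mathcal A)\ge1/2$, the sum in (8) is therefore at least $\beta e^{n\rho}/4-1$, which tends to infinity. ■

Now consider the Fisher model, in which $W_i$ is the Gaussian density in $R^N$ with mean $\mu_i$ and a common nonsingular covariance matrix. Let $\Delta_{ij}$ be the Mahalanobis distances. Denote by $U_\lambda(P)$ the expression (8) with

$$B(D,D')=\exp\Big(-\frac{\lambda^2}8\sum_t\Delta^2_{d_td'_t}\Big).$$

Here the constants can be made absolute. In particular $L$ may grow with $n$, as in Theorem 2.2 of Kharin and Zhuk (1995).

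THEOREM 4.2 *In the Fisher model, for all $n$, $L$, $N$, all means and all $P$,*

$$\tfrac1{10}U_{\sqrt2}(P)\le r(P,W)\le U_1(P).$$

*If at least two means differ, then $\sqrt2$ cannot be replaced by a smaller number, whatever constant replaces $1/10$.*

**Proof.** Only the lower bound needs proof. Reduce the covariance matrix to the identity, and let $m_D\in R^{nN}$ be the mean of the sample. Let $A_D$ and $\varepsilon_D$ belong to the ODR, and put $\mathcal A=\{D:\varepsilon_D\le1/4\}$.

Let $G,G'$ be independent standard Gaussian vectors. Let $\psi_D$ be the density of $m_D+G/\sqrt2$, and put $h_D(y)=\mathrm P\{y+G'/\sqrt2\in A_D\}$. Then $\sum_Dh_D\le1$, and $\int\sqrt{\psi_D\psi_{D'}}$ equals $B(D,D')$ with $\lambda=\sqrt2$. By the Cauchy–Schwarz inequality,

$$\sum_{D,D'\in\mathcal A}\sqrt{P(D)P(D')}B(D,D')=\int\Big(\sum_{D\in\mathcal A}\sqrt{P(D)\psi_D}\Big)^2\le\sum_{D\in\mathcal A}P(D)\int\frac{\psi_D}{h_D}.\tag{11}$$

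We use the theorem of Borell (1985). Let two standard Gaussian vectors have cross-covariance equal to a nonnegative multiple of the identity. Then the probability that they fall in two sets of given measures is largest for parallel half-spaces.

Apply this to $G$ and $(G+G')/\sqrt2$, and put $h=h_D(m_D+G/\sqrt2)$. Since $\mathrm E(h-\tau)^+=\sup_F\mathrm E[(h-\tau)\mathbf 1\{G\in F\}]$, this expectation is largest, for every $\tau$, when $A_D$ is a half-space of the same measure. The mean of $h$ is fixed, so the same holds for every convex function of $h$. Write $\varepsilon_D=\Phi(-a)$, where $\Phi$ is the standard normal distribution function. We obtain

$$\int\frac{\psi_D}{h_D}-1\le\mathrm E\,\frac{\Phi(G_1-\sqrt2a)}{\Phi(\sqrt2a-G_1)} .$$

The event $G_1\le\sqrt2a$ contributes at most $2\varepsilon_D$. On its complement put $G_1=\sqrt2a+v$, and use $\Phi(-v)\ge\Phi'(v)/(1+v)$. The contribution is at most

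$$e^{-a^2}\int_0^\infty(1+v)e^{-\sqrt2av}dv\le2.2\,e^{-a^2},$$

because $a>2/3$. The same bound on $\Phi$ gives $e^{-a^2}\le\sqrt{2\pi}(1+a)e^{-a^2/2}\varepsilon_D\le3.4\,\varepsilon_D$.

Thus the last integral in (11) is at most $1+10\varepsilon_D$. Subtract the diagonal terms, and use $P(\mathcal A^c)\le4\sum_{D\notin\mathcal A}P(D)\varepsilon_D$. This proves the lower bound.

For optimality, keep two classes at distance $\Delta>0$, and let $p=(1-u,u)$ with $u\to0$. Then $I(p,W)\ge u(\Delta^2/2-o(1))$. If $V$ has the distances multiplied by $\lambda$, the independent coupling gives $R(p,V)\le u\lambda^2\Delta^2/4$. For $\lambda<\sqrt2$, Theorem 4.1(b) applies. ■

Pairwise estimates with the factor 2 in place of $\sqrt2$ are known for the mutual information (Haussler and Opper 1997) and for the error probability of lattices (Chung et al. 2013). For binary linear codes, the weight distribution was bounded through the erasure channel by Hązła et al. (2021). The idea of smoothing decision regions is taken from Liu et al. (2020).

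## 5. The case of distorted observations

A *$\zeta$-distortion* of $W$ is a family of sample densities $f_D(Y)$, $D\in S^n$, such that every conditional density $f_D(y_t\mid y_1,\dots,y_{t-1})$ is within $L^1$-distance $\zeta$ of $W_{d_t}$. This includes Tukey–Huber contamination at the level $\zeta/2$. The density of the outliers may depend on $t$, on $D$ and on the past.

In the next theorem the risk is not multiplied by a constant.

THEOREM 5.1 *Let $W$ be regular, $\delta\in(0,1)$ and $\varepsilon>0$. There is $\zeta>0$ such that, for all $n$ and $P$, some randomized DR has risk at most $r(P,W^\delta)+\varepsilon$ under every $\zeta$-distortion of $W$.*

**Proof.** The $\zeta$-distortions form a convex set, since the conditional densities of a mixture are mixtures of conditional densities. The randomized DRs form a convex weak$^*$ compact set. The risk is affine in both arguments and weak$^*$ continuous in the DR. By the minimax theorem (Fan 1953), it suffices to bound the optimal risk for each single distortion $f$.

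Let $A_D$ be the regions of the ODR for $(P,W^\delta)$, and put $\mathcal A=\{D:W^\delta_D(A_D)\ge\varepsilon/2\}$. Then

$$\sum_{D\in\mathcal A}P(D)W_D^\delta(A_D)\ge1-r(P,W^\delta)-\varepsilon/2.\tag{12}$$

We may assume $P(\mathcal A)>0$. Draw $D$ from $P$ conditioned on $\mathcal A$. Given $D$, draw independent samples $X$ from $W^{\delta/2}$ and $Y$ from $f_D$. The pair of systems $W^{\delta/2}$, $W^\delta$ satisfies (1). So (6) gives $H(D\mid X)\le C_1$, where $C_1$ depends only on $W,\delta,\varepsilon$.

Choose $\omega\le\delta c/4$, and take $\zeta$ from Lemma 2.1(c). Define $Z_t$ and $p_t$ from the present $X$ and $Y$. The law of $y_t$ given $Z_t$ and $d_t=i$ is an average of densities within $\zeta$ of $W_i$. Hence

$$I(D;y_t\mid Z_t)\ge I(d_t;y_t\mid Z_t)\ge\mathrm E\big[I(p_t,W)-\omega u(p_t)\big]\ge I(D;x_t\mid Z_t)+\frac{\delta c}4\,\mathrm Eu(p_t).$$

By (3), the total uncertainty is bounded independently of $n$:

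$$\sum_t\mathrm Eu(p_t)\le\frac{4C_1}{\delta c}.\tag{13}$$

Let $s_t$ be the optimal probability of a correct decision based on $(y_1,\dots,y_t,x_{t+1},\dots,x_n)$. Given $Z_t$, let $m_i$ be the largest posterior probability of a vector with $d_t=i$, attained at $D^i$. Put $V_i=f_{D^i}(\cdot\mid y_1,\dots,y_{t-1})$. Then

$$s_{t-1}=\mathrm EM(m,W^{\delta/2})\le\mathrm EM(m,W),\qquad s_t\ge\mathrm EM(m,V).$$

Since $m_i\le p_t(i)$, we have $m_{(2)}\le u(p_t)$. Lemma 2.1(c) and (13) now give $s_n\ge s_0-4\omega C_1/(\delta c)$. We fix $\omega$ so small that $s_n\ge s_0-\varepsilon/2$.

A sample from $W^\delta$ can be produced from $X$ by adding blanks. So $P(\mathcal A)s_0$ is at least the left side of (12). Under $P$ and $f$, a correct decision is therefore attainable with probability at least $P(\mathcal A)s_n\ge1-r(P,W^\delta)-\varepsilon$. ■

## 6. The case of unknown class densities

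Theorem 4.1 of Kharin and Zhuk (1995) states that the plug-in DR is asymptotically optimal for every consistent estimator $\hat\theta$. Its risk is there identified with the mean of the optimal risk at $\hat\theta$. The actual error probability of the plug-in DR can behave quite differently.

EXAMPLE 6.1 Let $L=2$, and let the classes be normal with unit variance and means $\theta_1=0$, $\theta_2=1$. Let $n$ be even, $k=\lceil2\ln n\rceil$ and $J=\lfloor n/(2k)\rfloor$. The vector $D^0$ equals 1 on the first half of the sample and 2 on the second. In $D^j$, $1\le j\le J$, the $j$-th block of length $k$ is changed to 2. Put $P(D^0)=1-1/k$ and $P(D^j)=1/(kJ)$. The optimal risk is at most $1/k$.

Estimate $\theta_1$ by the mean of the first half minus $k^{-1/2}$, and $\theta_2$ by the mean of the second half. This estimator is consistent. Under $D^0$, the block sums $\xi_j$ are independent normal variables with mean zero and variance $k$. The plug-in score of $D^j$ exceeds that of $D^0$ by at least

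$$(1+k^{-1/2})\xi_j-k-o_P(1),$$

uniformly in $j$. Since $J\,\mathrm P\{\xi_1>k-k^{1/4}\}\to\infty$, the maximum over $j$ is at least $k^{1/2}-O(k^{1/4})$ with probability tending to one. So the optimal risk tends to 0, while the error probability of the plug-in DR tends to 1.

Nevertheless, the densities need not be known, even up to a parameter. Plug-in and adaptive clustering have been studied for hidden Markov models (Gassiat et al. 2025; Kaddouri and Ndaoud 2026). Universal decoders attain the optimal error exponent for random or suitably selected codes (Feder and Lapidoth 1998; Elkayam and Feder 2026). The next theorem concerns an arbitrary given dependence and the risk itself. It assumes no identifiability of the mixture.

Let the observations have Lebesgue densities in $R^N$. Without the densities only the partition into classes can be recovered. We write $D\sim D'$ if $D$ and $D'$ define the same partition, and $\bar r(P,W)$ for the minimum over DRs of $\mathrm P\{\hat D\not\sim D\}$.

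THEOREM 6.1 *Let each $P_n$ be invariant under renaming of the classes. Suppose that, for some $\pi_0>0$, every class contains at least $\pi_0n$ observations with probability tending to one. Then there are randomized DRs $\hat D_n$, depending only on $P_n$, $L$ and $N$, such that for every regular $W$ and every $\delta\in(0,1)$*

$$\limsup_{n\to\infty}\big(\mathrm P\{\hat D_n\not\sim D\}-\bar r(P_n,W^\delta)\big)\le0 .$$

**Proof.** If the densities and the partition are known, the classes can be named consistently from their empirical distributions. Hence $r(P_n,W^\delta)\le\bar r(P_n,W^\delta)+o(1)$, and it suffices to compare with $r(P_n,W^\delta)$.

*Construction.* Take nested partitions of $R^N$ into $m\le\ln n$ cells of positive volume, which generate the Borel sets as $n\to\infty$. Let $y_t\in R^m$ be the indicator vector of the cell containing $x_t$. Put each index into a set $T$ independently with probability $n^{-1/2}$. Obtain $Y'$ from $(y_t)$ by replacing the entries in $T$ with the indicator of the first cell.

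Cut $R^m$ into cubes of side $h=(\ln n)^{-2}$. Shift this grid along the diagonal, by an amount chosen uniformly from $\{0,h/n,\dots,(n-1)h/n\}$. Consider the $L$-tuples $\mathcal C$ of cubes that meet the probability simplex. Their number is $\exp(O(\ln n\ln\ln n))$.

For each tuple choose a randomized DR $\psi_{\mathcal C}(Y')$ that minimizes the maximal risk. The maximum is over all cell distributions of the classes lying in the respective cubes of $\mathcal C$. Call the outputs $\psi_{\mathcal C}(Y')$ *candidates*.

For a candidate $E=(e_t)$, let $\hat v^E_j$ be the mean of $y_t$ over those $t\in T$ with $e_t=j$. Choose the candidate $\hat E$ that minimizes

$$F(E)=\frac1{|T|}\sum_{t\in T}|y_t-\hat v^E_{e_t}|^2 .$$

Let $\hat{\mathcal C}$ be the tuple of cubes containing $\hat v_1^{\hat E},\dots,\hat v_L^{\hat E}$, sorted lexicographically. The output is the candidate $\psi_{\hat{\mathcal C}}(Y')$. If one of the means is undefined, the output is arbitrary.

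*The correct tuple.* Let $v_i$ be the vector of cell probabilities under $W_i$. Given the shift, rename the classes so that the tuple $\mathcal C^*$ of cubes containing $v_1,\dots,v_L$ is sorted. This is allowed by the symmetry of $P_n$.

A cell can be converted back into a point of $R^N$ by drawing from the standard Gaussian law conditioned on that cell. By martingale convergence, this turns $v_i$ into a density that tends to $W_i$ in $L^1$. In particular, $\|v_i-v_j\|_\infty\ge c'/\ln n$ for $i\ne j$ and large $n$, with some $c'>0$.

The cubes have $\ell^1$-diameter at most $1/\ln n$. Therefore, for all cell distributions in $\mathcal C^*$, the converted sample $Y'$ is an $o(1)$-distortion of $W$. The DR of Theorem 5.1, composed with the conversion, competes in the definition of $\psi_{\mathcal C^*}$. Hence, for every $\varepsilon>0$ and large $n$,

$$\mathrm P\{\psi_{\mathcal C^*}(Y')\ne D\}\le r(P_n,W^\delta)+\varepsilon.\tag{14}$$

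*Selection.* Given $D$, $T$ and all the candidates, the $y_t$ with $t\in T$ are independent and have means $v_{d_t}$. Let $\nu^E_j$ be the share of indices in $T$ with $e_t=j$, and let $\bar v^E_j$ be the mean of $v_{d_t}$ over these indices. With probability tending to one, the following hold:

- $|T|\ge\sqrt n/2$, and each true class has a share of at least $\pi_0/2$ in $T$;
- $\nu_j^E\|\hat v^E_j-\bar v_j^E\|_\infty\le n^{-1/5}$ for all candidates $E$ and all $j$.

The second property follows from Hoeffding's inequality and the union bound. On this event, uniformly over the candidates,

$$F(E)=1-\sum_j\nu^E_j|\hat v^E_j|^2=1-\frac1{|T|}\sum_{t\in T}|v_{d_t}|^2+\frac1{|T|}\sum_{t\in T}|v_{d_t}-\bar v^E_{e_t}|^2+O(n^{-1/5}).$$

The last sum vanishes for $E=D$. So if $D$ is a candidate, the corresponding average for $\hat E$ is $O(n^{-1/5})$.

For each $i$ there is $j=\sigma(i)$ such that the indices with $d_t=i$ and $\hat e_t=j$ have a share of at least $\pi_0/(2L)$ in $T$. It follows that $\|\hat v^{\hat E}_{\sigma(i)}-v_i\|_\infty=O(n^{-1/10})$. Since the $v_i$ are separated by $c'/\ln n$, the map $\sigma$ is a permutation.

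The shift places some $v_i$ within $O(n^{-1/10})$ of the boundary of a cube with probability $O(mn^{-1/10}/h)\to0$. Thus, outside an event of vanishing probability, $\psi_{\mathcal C^*}(Y')=D$ implies $\hat{\mathcal C}=\mathcal C^*$, and then the output is $D$. Together with (14), this proves the theorem. ■

The missing observations cannot be dispensed with.

THEOREM 6.2 *For $L=2$, $N=1$ there are $P_n$ satisfying the conditions of Theorem 6.1 with the following property. For every sequence of DRs there is a regular $W$ such that $r(P_n,W)\to0$ and $\limsup_n\mathrm P\{\hat D_n\not\sim D\}=1$.*

**Proof.** Let $W_{1,2}=1\pm\sigma/2$ on $[0,1]$, where $\sigma$ takes the values $\pm1$ and $\int\sigma=0$. For known $\sigma$, the statistic $\sigma(x)$ is sufficient. The system is then a binary symmetric channel with crossover probability $1/4$ and capacity $\kappa<\frac12\ln2$.

Draw $\lceil\exp(n\kappa-n^{3/4})\rceil$ vectors uniformly and independently, and add their complements. With probability tending to one they are distinct, and almost all are nearly balanced. Decide for a vector whose log-likelihood ratio against the uniform law exceeds $n\kappa-n^{3/4}/2$. By the Chebyshev and Markov inequalities, the mean risk of this DR tends to zero. So for a suitable realization the uniform distribution $P_n$ on these vectors satisfies the conditions of Theorem 6.1, and $r(P_n,W)\to0$ for all $\sigma$.

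Now choose $\sigma$ at random. Put $I_j=(2^{-j},2^{1-j}]$ and $n_j=2^{8j}$ for $j\ge1$. Cut $I_j$ into $n_j^3$ equal intervals. On the two halves of each interval let $\sigma$ be $(+,-)$ or $(-,+)$, according to independent fair coins.

Let $n=n_j$, and reveal $\sigma$ outside $I_j$. With probability $1-o(1)$, no two observations fall in the same small interval of $I_j$. On this event, after averaging over the coins, the observations in $I_j$ carry no information about $D$. They act as blanks of probability $2^{-j}=n^{-1/8}$.

The log-likelihood ratio in (7) then has mean $n\kappa-\kappa n^{7/8}$ and variance $O(n)$. The logarithm of the number of vectors is at least $n\kappa-n^{3/4}$. By (7), the probability of finding $D$ tends to zero. So does the probability of finding its partition, which corresponds to only two vectors.

Thus the probability of success at $n=n_j$, averaged over $\sigma$, tends to zero. By Fatou's lemma, its lower limit is zero for almost every $\sigma$. ■

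## References

BLACKWELL D. (1953) Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24, pp. 265–272.

BORELL C. (1985) Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 70, pp. 1–13.

CHUNG K.-M., DADUSH D., LIU F.-H., PEIKERT C. (2013) On the lattice smoothing parameter problem. In: *Proc. IEEE Conference on Computational Complexity*; arXiv:1412.7979.

CSISZÁR I., KÖRNER J. (2011) *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press.

ELKAYAM N., FEDER M. (2026) Universal decoding via the pairwise error probability. arXiv:2609.27887.

FAN K. (1953) Minimax theorems. *Proc. Nat. Acad. Sci. USA*, 39, pp. 42–47.

FEDER M., LAPIDOTH A. (1998) Universal decoding for channels with memory. *IEEE Trans. Inform. Theory*, 44, pp. 1726–1745.

GASSIAT E., KADDOURI I., NAULET Z. (2025) Clustering risk in non-parametric hidden Markov and i.i.d. models. *Ann. Statist.*; arXiv:2309.12238.

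GENG Y., NAIR C., SHAMAI S., WANG Z.V. (2013) On broadcast channels with binary inputs and symmetric outputs. *IEEE Trans. Inform. Theory*, 59; arXiv:1001.2062.

HAUSSLER D., OPPER M. (1997) Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 25, pp. 2451–2492.

HĄZŁA J., SAMORODNITSKY A., SBERLO O. (2021) On codes decoding a constant fraction of errors on the BSC. In: *Proc. 53rd ACM Symposium on Theory of Computing*.

KADDOURI I., NDAOUD M. (2026) Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123.

KHARIN YU., ZHUK E. (1995) Optimal clustering under dependence of class numbers. *Control and Cybernetics*, 24, No. 4.

KÖRNER J., MARTON K. (1977) Comparison of two noisy channels. In: *Topics in Information Theory*, Amsterdam, North-Holland, pp. 411–423.

KOUGANG-YOMBI D., HĄZŁA J. (2024) A quantitative version of more capable channel comparison. arXiv:2401.14214.

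LIU J., VAN HANDEL R., VERDÚ S. (2020) Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2, pp. 103–163.

PERNICE F., SPRUMONT O., WOOTTERS M. (2024) List-decoding capacity implies capacity on the $q$-ary symmetric channel. arXiv:2410.20020.

PFISTER H.D., REEVES G. (2025) From symmetry to capacity: nested codes on binary memoryless symmetric channels. arXiv:2504.15394.

ŞAŞOĞLU E. (2011) *Polar Coding Theorems for Discrete Systems*, PhD thesis, Lausanne, EPFL.

SUTTER D., RENES J.M. (2013) Universal polar codes for more capable and less noisy channels and sources. arXiv:1312.5990.

TILLICH J.-P., ZÉMOR G. (2000) Discrete isoperimetric inequalities and the probability of a decoding error. *Combin. Probab. Comput.*, 9, pp. 465–479.

TYAGI H., WATANABE S. (2020) Strong converse using change of measure arguments. *IEEE Trans. Inform. Theory*, 66, pp. 689–703.
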